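\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathscr{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Oac}{O_{a.co.}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{\bf A short proof of strong consistency for the functional local linear
estimator under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Matsuoka and Torrent on the almost
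complete convergence of the functional local linear estimator for heterogeneous,
strongly mixing data. The only result quoted is Davydov's covariance inequality.
The proof uses fewer assumptions and gives a better rate, namely the one known for
independent data. The same rate holds uniformly on compact sets. For kernels with
a jump, the uniform statement needs one more condition, and an example shows that
it is false without it.

\medskip\noindent\textbf{Keywords:} Local linear regression; Functional data;
Strong mixing; Almost complete convergence.

\medskip\noindent\textbf{MSC2020:} 62G20, 62G08, 62R10.
\end{abstract}

\section{Introduction}

Kernel regression of a scalar response on a functional covariate is developed
systematically in \cite{FV}, on the basis of the local constant estimator. Local
linear versions were introduced by \cite{BG}, \cite{BFV} and \cite{BEM}. For
independent and identically distributed data, \cite{BFV} obtained a bias of order
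$h^b$ and a stochastic error of order $\sqrt{\ln n/(n\phi_x(h))}$. Here $h$ is the
bandwidth, $b$ is the H\"older exponent of the regression function $m_\varphi$, and
$\phi_x(h)$ is the small ball probability at $x$. Identically distributed, strongly
mixing data were studied by \cite{LM}.

The closest work to ours is \cite{MT}, abbreviated MT below. It admits
heterogeneous distributions, kernels that vanish at the edge of their support, and
joint small ball probabilities whose order changes from one pair of observations
to another. Its main result (Theorem 1) reads
\begin{equation}\label{mt}
\hat m_\varphi(x)-m_\varphi(x)=O(h^b)+
\Oac\bigg(\sqrt{\frac{\ln n}{n\phi_x(h)^{4p_{\max}-1}}}\bigg),
\end{equation}
where $p_{\max}\in[1/2,3/4)$ is determined by the smallest joint probability. The
proof in MT writes the estimator as a ratio of double sums and centers each at its
expectation. This calls for a lower bound on the expected weight of every pair,
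which is the source of $p_{\max}$, and for covariances between different kernel
averages. It also uses two-sided bounds on sums of covariances and the Fuk--Nagaev
inequality of \citet[Theorem 6.2]{Rio}.

None of these steps is needed. The estimator is a fixed rational function of five
single averages, which already appear in \cite{BFV}, and we compare it with the
same function of their expectations. Two facts then suffice.
\begin{enumerate}
\item The averages are close to their expectations (Lemma \ref{lem}). After
truncation and blocking, this follows from two applications of Markov's
inequality.
\item At the expectations, the denominator is bounded away from zero (Proposition
\ref{prop}). Up to a positive factor it is a weighted variance, and it depends on
the marginal distributions only.
\end{enumerate}
As a result, the exponent $4p_{\max}-1$ in \eqref{mt} improves to $1$.

The estimate in Lemma \ref{lem} is of a known kind. Such bounds are proved by
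coupling in \cite{Lieb} and \cite{Rio}, and by martingale approximation of block
sums in \cite{Mer} and \cite{DGM}. Our proof is a shortened form of the second
method. It applies the mixing condition directly to the exponential of a block, in
the exponential martingale argument familiar from \cite{Fre}, so that neither an
approximating martingale nor its conditional variance has to be studied. The
separation of short and long lags in the variance bound is standard and is also
used by MT. Bounding a kernel below by an indicator is a classical device for
local polynomials \citep[Section 1.6]{Tsy}, and the covering argument for the
uniform result follows the scheme of \cite{FLTV}.

Sec.~\ref{sec2} defines the estimator, Sec.~\ref{sec3} states the assumptions and
the results, and Sec.~\ref{sec4} concludes. Appendix A proves the two facts above,
and Appendix B derives the theorems from them. Appendix C contains two
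counterexamples on the scope of the statements; the proofs do not depend on it.

\section{Model and estimation}\label{sec2}

Let $(Y_i,\chi_i)_{i\in\N}$ be random pairs in $\R\times\F$, where $(\F,d)$ is a
semimetric (that is, pseudometric) space. Fix a Borel function $\varphi$ and write
$\varphi_i=\varphi(Y_i)$. The pairs may have different distributions, but they
share the regression function
\[
m_\varphi(x)=E(\varphi_i\mid\chi_i=x).
\]
Take a kernel $K$, a function $\beta:\F^2\to\R$ vanishing on the diagonal, and
bandwidths $h=h_n\to0$ with $nh\to\infty$. For $x\in\F$ put
\[
d_i=d(\chi_i,x),\qquad K_i=K(d_i/h),\qquad \beta_i=\beta(\chi_i,x),\qquad
u_i=\beta_i/h .
\]
The local linear estimator is the intercept in the least squares fit of
$\varphi_i$ on $\beta_i$ with weights $K_i$:
\[
\hat m_\varphi(x)=\frac{\sum_{i,j=1}^n w_{i,j}\varphi_j}{\sum_{i,j=1}^n w_{i,j}},
\qquad w_{i,j}=\beta_i(\beta_i-\beta_j)K_iK_j .
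\]
It may be given any value when the denominator is zero. For a normalizing number
$\phi_n>0$, to be chosen in Appendix A, define
\[
S_k=\frac1{n\phi_n}\sum_{i=1}^nK_iu_i^k,\qquad
T_k=\frac1{n\phi_n}\sum_{i=1}^nK_iu_i^k\varphi_i,\qquad
\bv(x)=(S_0,S_1,S_2,T_0,T_1).
\]
Multiplying out the weights gives
\begin{equation}\label{ratio}
\hat m_\varphi(x)=F(\bv(x)),\qquad
F(s_0,s_1,s_2,t_0,t_1)=\frac{s_2t_0-s_1t_1}{s_0s_2-s_1^2}.
\end{equation}

\section{Asymptotics}\label{sec3}

\subsection{Preliminaries}

\begin{df}[Strong mixing]
Let $\mathcal F_k^l=\sigma((Y_i,\chi_i):k\le i\le l)$. The coefficient $\alpha(j)$
is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\in\N$, $A\in\mathcal F_1^k$ and
$B\in\mathcal F_{k+j}^\infty$.
\end{df}

\begin{df}[Almost complete order]
We write $X_n=\Oac(a_n)$ when $\sum_nP(|X_n|>Ca_n)$ is finite for some constant $C$.
\end{df}

We use the covariance inequality of \cite{Dav}, in the form given by
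\citet[Theorem A.5 and Corollary A.2]{HH}: if $U$ is $\mathcal F_1^k$-measurable,
$V$ is $\mathcal F_{k+j}^\infty$-measurable and $2<p\le\infty$, then
\begin{equation}\label{dav}
|\cov(U,V)|\le8\,\alpha(j)^{1-2/p}\,\|U\|_p\|V\|_p .
\end{equation}

Let $B(x,r)$ be the closed ball of radius $r$ about $x$, and set
\begin{align*}
\phi_{x,i}(r,r')&=P(r\le d_i\le r'),&\phi_{x,i}(r)&=P(d_i\le r),\\
\Psi_{x,i,j}(r)&=P(d_i\le r,\ d_j\le r),&\phi_x(r)&=\max_{i\le n}\phi_{x,i}(r).
\end{align*}
The positive constants $c,C$ may change from line to line, and inequalities
involving $n$ are asserted for all large $n$.

\subsection{Pointwise consistency}

\paragraph{Assumptions}
Fix $x\in\F$. We keep the labels of MT and list only the parts of their
assumptions that we use. As in their proofs, constants, continuity and $o(\cdot)$
terms are uniform in $i$ and $j$. Conditions on pairs refer to $i\ne j$.%
\footnote{For $i=j$, \textbf{A3} and \textbf{A6} would contradict each other. We
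write the arguments of $\beta$ in \textbf{A3}, and the number $\epsilon^*$ in
\textbf{A6}(i), as they are used in the proof of Lemma 1 of MT.}
\begin{enumerate}
\item[\textbf{A1}.] $\phi_{x,i}(h)>0$.
\item[\textbf{A2}.] For some $b>0$, $|m_\varphi(y)-m_\varphi(x)|\le Cd(y,x)^b$ on
$B(x,h)$.
\item[\textbf{A3}.] $c\,d(y,x)\le|\beta(y,x)|\le Cd(y,x)$ for $y\in\F$.
\item[\textbf{A4}.] For each integer $p\ge2$, the functions
$y\mapsto E(|\varphi_i|^p\mid\chi_i=y)$ are continuous at $x$ and their values at
$x$ are bounded. Also, $E(|\varphi_i\varphi_j|\mid\chi_i,\chi_j)\le C$.
\item[\textbf{A5}.] $K$ vanishes outside $[0,1]$ and is differentiable on $[0,1]$,
where either (I) $c\le K\le C$, or (II) $K(1)=0$ and $-C\le K'\le-c$.
\item[\textbf{A6}.] (i) For some $\epsilon^*\in(0,1)$,
$\int_0^{\epsilon^*}\phi_{x,i}(zh,\epsilon^*h)\,(z^2K(z))'\,dz\ge c\,\phi_{x,i}(h)$.

(ii) As the radius $r$ tends to zero,
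\[
r^2E\big(\beta_i\beta_j1\{d_i\le r,d_j\le r\}\big)
=o\Big(E\big(\beta_i^2\beta_j^21\{d_i\le r,d_j\le r\}\big)\Big).
\]
\item[\textbf{A7}.] $\phi_x(h)\le C\min_{i\le n}\phi_{x,i}(h)$.
\item[\textbf{A8}.] For some $a>3$ and $0<\Delta<a-3$, we have
$\alpha(k)\le Ck^{-a}$ and $\phi_x(h)^{2(a+1)}\ge(\ln n)^{3(a+1)}n^{-\Delta}$.
\item[\textbf{A9}.] $\Psi_{x,i,j}(h)\le C[\phi_{x,i}(h)\phi_{x,j}(h)]^{3/4}$.
\end{enumerate}

In MT the exponent in \textbf{A9} is $1/2+p_{1,i,j}>3/4$, which is a stronger
requirement. We do not need their lower bounds in \textbf{A4} and \textbf{A9}, the
integral conditions in \textbf{A5}, the fourth power case of \textbf{A6}(i), their
assumption \textbf{A10}, or the independence of each regression error from the
other covariates.

\begin{remark}\label{read}
MT denote the radius in \textbf{A6}(ii) by $h$, so that condition could also be
read along the sequence $r=h_n$ alone. Our results remain true under this reading
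if $K$ is of type (I), or if $h_{n+1}/h_n\to1$, or if the left side carries the
weights $K_iK_j$ (Remark \ref{other}). The weighted form is the one that the proof
in MT actually uses. For the unweighted form along an arbitrary sequence, with $K$
of type (II), statement \eqref{mt} is false (Example \ref{ex1}).
\end{remark}

\begin{thm}\label{t1}
Under \textbf{A1}--\textbf{A9},
\[
\hat m_\varphi(x)-m_\varphi(x)=O(h^b)+
\Oac\bigg(\sqrt{\frac{\ln n}{n\phi_x(h)}}\bigg).
\]
\end{thm}

Since $\phi_x(h)\le1$ and $4p_{\max}-1\ge1$, Theorem \ref{t1} implies \eqref{mt}.
It also shows that Corollary 2 of MT holds without its independence hypothesis.

\subsection{Uniform consistency}

Let $\cS\subseteq\F$ be compact, and let $N_r(\cS)$ be the least number of open
balls of radius $r$ that cover it.

\paragraph{Assumptions}
Conditions \textbf{H1}--\textbf{H8} are again parts of those of MT, while
\textbf{H9} is additional.
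\begin{enumerate}
\item[\textbf{H1}.] For some function $\phi$,
$0<c\,\phi(h)\le\phi_{x,i}(h)\le C\phi(h)$ for all $x\in\cS$.
\item[\textbf{H2}.] \textbf{A2} holds uniformly in $x\in\cS$.
\item[\textbf{H3}.] \textbf{A3} holds uniformly in $x\in\cS$, and
$|\beta(y,x)-\beta(y,z)|\le Cd(x,z)$ for $y\in\F$ and $x,z\in\cS$.
\item[\textbf{H4}.] $K$ satisfies \textbf{A5} and is Lipschitz on $[0,1]$.
\item[\textbf{H5}.] For some $t,\Delta_1\in(0,1)$, $\alpha(k)\le t^k$ and
$\phi_x(h)^2\ge(\ln n)^3n^{-\Delta_1}$ for $x\in\cS$.
\item[\textbf{H6}.] \textbf{A9} holds uniformly in $x\in\cS$.
\item[\textbf{H7}.] \textbf{A4} and \textbf{A6} hold uniformly in $x\in\cS$.
\item[\textbf{H8}.] $\ln N_{\ln n/n}(\cS)=O(\ln n)$.
\item[\textbf{H9}.] If $K(1)>0$, then $\phi_{x,i}(h-n^{-4},h+n^{-4})\le C/n$ for
all $x\in\cS$.
\end{enumerate}

\begin{thm}\label{t2}
Under \textbf{H1}--\textbf{H9},
\[
\sup_{x\in\cS}|\hat m_\varphi(x)-m_\varphi(x)|=O(h^b)+
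\Oac\bigg(\sqrt{\frac{\ln n}{n\phi(h)}}\bigg).
\]
\end{thm}

For kernels of type (II), \textbf{H9} is empty, and we recover Theorem 2 of MT with
the improved rate. For kernels of type (I), \textbf{H9} holds, for instance, when
the distances $d_i$ have uniformly bounded densities near zero. MT state their
Theorem 2 without such a condition, but in that form it fails for the uniform
kernel (Example \ref{ex2}).

\section{Conclusion}\label{sec4}

Strong consistency of the functional local linear estimator follows from one
deviation bound for single averages and one lower bound for a deterministic
determinant. Joint small ball probabilities have to be bounded from above only.
Consequently, under the assumptions of MT, the rate known for independent data
remains valid under dependence and heterogeneity.

\section*{Appendix A: Auxiliary results}

Take $\phi_n=\phi_x(h)$ for Theorem \ref{t1} and $\phi_n=\sup_{x\in\cS}\phi_x(h)$
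for Theorem \ref{t2}. Assumptions \textbf{A7}--\textbf{A9} give
\begin{gather}
c\,\phi_n\le\phi_{x,i}(h)\le\phi_n\le1,\qquad
\Psi_{x,i,j}(h)\le C\phi_n^{3/2},\label{balls}\\
\alpha(k)\le Ck^{-a},\qquad n\phi_n^2\ge n^{4/(a+1)}.\label{mix}
\end{gather}
Under \textbf{H1}, \textbf{H5} and \textbf{H6}, the same bounds hold uniformly on
$\cS$, for every sufficiently large $a$. By \eqref{mix},
\begin{equation}\label{tau}
\tau_n:=\sqrt{\frac{\ln n}{n\phi_n}}\le(\ln n)^{1/2}\,n^{-1/4-1/(a+1)}\to0 .
\end{equation}

\begin{lemma}\label{lem}
Assume \eqref{mix} with $a>3$, and let $0<\kappa<(a+1)/4$. For each $n$ and
$i\le n$, let $Z_i$ be a measurable function of $(Y_i,\chi_i)$. Suppose that, for
each $p\in\N$ and all large $n$,
\begin{equation}\label{mom}
E|Z_i|^p\le C_p\phi_n,\qquad E|Z_iZ_j|\le C\phi_n^{3/2}\quad(i\ne j).
\end{equation}
Then, with constants depending only on $a$, $\kappa$ and those in \eqref{mix} and
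\eqref{mom},
\[
P\bigg(\Big|\frac1{n\phi_n}\sum_{i=1}^n(Z_i-EZ_i)\Big|>C\tau_n\bigg)\le Cn^{-\kappa}.
\]
\end{lemma}

\begin{proof}[\normalfont\bfseries Proof of Lemma \ref{lem}]
Let $q=\lceil n^{(1+\kappa)/(a+1)}\rceil$ and $M=1/(2q\tau_n)$. By \eqref{tau} and
$\kappa/(a+1)<1/4$, the level $M$ exceeds a positive power of $n$. Hence, for a
large fixed $p$,
\[
\sum_{i=1}^nE\big(|Z_i|1\{|Z_i|>M\}\big)\le C_p\,nM^{1-p}\le n^{-\kappa}.
\]
Thus replacing $Z_i$ by $Z_i1\{|Z_i|\le M\}$ changes $\sum_iZ_i$ with probability at
most $n^{-\kappa}$, and changes its mean by at most $1\le n\phi_n\tau_n$. It also
preserves \eqref{mom}. So we may assume that $|Z_i|\le M$.

For $i\ne j$ we have $|\cov(Z_i,Z_j)|\le C\min(\phi_n^{3/2},|i-j|^{-3})$, by
\eqref{mom} and by \eqref{dav} with $p$ so large that $a(1-2/p)\ge3$. Use the first
bound for lags up to $\phi_n^{-1/2}$ and the second for the others. This gives, for
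every set $I$ of indices,
\begin{equation}\label{var}
\var\Big(\sum_{i\in I}Z_i\Big)\le C|I|\phi_n .
\end{equation}

Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly
shorter. Let $U_1,U_2,\dots$ be the sums of $\tau_n(Z_i-EZ_i)$ over the
odd-numbered blocks. Then $EU_j=0$, $|U_j|\le2qM\tau_n=1$, and
$\sum_jEU_j^2\le Cn\phi_n\tau_n^2=C\ln n$ by \eqref{var}. Put
\[
G_j=E(e^{U_j}\mid U_1,\dots,U_{j-1}),\qquad
L=\prod_j\frac{e^{U_j}}{G_j},\qquad R=\sum_j|G_j-EG_j| .
\]
Since $e^u\le1+u+u^2$ on $[-1,1]$, we have
$\ln G_j\le G_j-1\le EU_j^2+|G_j-EG_j|$. Therefore
\begin{equation}\label{key}
\sum_jU_j=\ln L+\sum_j\ln G_j\le\ln L+C\ln n+R .
\end{equation}
Successive conditioning gives $EL=1$. Next, $G_1$ is constant, and the odd blocks
are separated by $q$ indices. So \eqref{dav} with $p=\infty$ gives
\[
ER=\sum_{j\ge2}\cov\big(\sign(G_j-EG_j),\,e^{U_j}\big)
\le C\,\frac nq\,\alpha(q)\le Cnq^{-(a+1)}\le Cn^{-\kappa}.
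\]
By Markov's inequality, $L\le n^\kappa$ and $R\le1$ except with probability
$Cn^{-\kappa}$, and then \eqref{key} yields $\sum_jU_j\le C\ln n$. The same argument
applies to the even blocks and to $-Z_i$. Dividing by $n\phi_n\tau_n=\ln n/\tau_n$
finishes the proof.
\end{proof}

\begin{prop}\label{prop}
Under the assumptions of Theorem \ref{t1}, $ES_0\,ES_2-(ES_1)^2\ge c$. Under those
of Theorem \ref{t2}, this holds uniformly in $x\in\cS$.
\end{prop}

\begin{proof}[\normalfont\bfseries Proof of Proposition \ref{prop}]
Let $J_i=1\{d_i\le\epsilon^*h\}$. Kernels of both types are bounded, and are
bounded away from zero on $[0,\epsilon^*]$. By \textbf{A3}, $|u_i|\le C$ when
$d_i\le h$. Together with \textbf{A6}(ii) at $r=\epsilon^*h$, this shows that
\begin{equation}\label{J}
c\,1\{d_i\le\epsilon^*h\}\le J_i\le CK_i,\qquad
|E(J_iu_iJ_ju_j)|\le o(1)\,\Psi_{x,i,j}(h)\quad(i\ne j).
\end{equation}
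No other property of $J_i$ is used. Put $V_k=(n\phi_n)^{-1}\sum_iJ_iu_i^k$.

By Fubini's theorem, the integral in \textbf{A6}(i) equals
$E[(d_i/h)^2K_i1\{d_i\le\epsilon^*h\}]$, which is at most $CE(J_iu_i^2)$ by
\textbf{A3}. Hence $EV_2\ge c$ by \eqref{balls}, and $ES_0\ge cEV_2\ge c$. The
definition of $\alpha$ gives $\Psi_{x,i,j}(h)\le\phi_n^2+\alpha(|i-j|)$. So, by
\eqref{J} and \eqref{mix},
\[
(EV_1)^2\le E(V_1^2)\le
\frac{Cn\phi_n+o(1)\,(n^2\phi_n^2+Cn)}{n^2\phi_n^2}\to0 .
\]
Finally, let $\mu=ES_1/ES_0$, so that $|\mu|\le C$. Since
$K_i(u_i-\mu)^2\ge cJ_i(u_i^2-2\mu u_i)$,
\[
\frac{ES_0\,ES_2-(ES_1)^2}{ES_0}
=\frac1{n\phi_n}\sum_{i=1}^nE\big[K_i(u_i-\mu)^2\big]
\ge c\,(EV_2-2\mu EV_1)\ge c .
\]
Under the assumptions of Theorem \ref{t2}, every bound above is uniform in
$x\in\cS$.
\end{proof}

\begin{remark}\label{other}
Suppose that \textbf{A6}(ii) is granted only for $r=h_n$. In each case of Remark
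\ref{read}, another choice of $J_i$ satisfies \eqref{J}. For type (I), take
$J_i=1\{d_i\le h\}$. For the weighted form, take $J_i=K_i$. If $h_{n+1}/h_n\to1$,
fix $\rho\in(\epsilon^*,1)$ and let $n'$ be the first index after $n$ with
$h_{n'}\le\rho h_n$. Then $h_{n'}\ge\epsilon^*h_n$ for large $n$, and we take
$J_i=1\{d_i\le h_{n'}\}$. Assumption \textbf{A6}(ii) is used nowhere else.
\end{remark}

\section*{Appendix B: Main proofs}

\begin{proof}[\normalfont\bfseries Proof of Theorem \ref{t1}]
The summands of $S_k$ are bounded in absolute value by $C1\{d_i\le h\}$, and those
of $T_k$ by $C|\varphi_i|1\{d_i\le h\}$. Conditioning on $\chi_i$, or on
$(\chi_i,\chi_j)$, we see from \textbf{A4} and \eqref{balls} that they satisfy
\eqref{mom}. As $a>3$, Lemma \ref{lem} applies with some $\kappa>1$. Thus
$\|\bv(x)-E\bv(x)\|=\Oac(\tau_n)$.

The vector $E\bv(x)$ is bounded, and the denominator of $F$ at this vector is at
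least $c$ by Proposition \ref{prop}. So $F$ has bounded gradient on a ball of fixed
radius about it:
\begin{equation}\label{lip}
|F(v)-F(E\bv(x))|\le C\|v-E\bv(x)\|\quad\text{whenever }\|v-E\bv(x)\|\le c .
\end{equation}
By \eqref{ratio} and $\tau_n\to0$, it follows that
$\hat m_\varphi(x)-F(E\bv(x))=\Oac(\tau_n)$. For the bias, \textbf{A2} gives
\[
D_k:=ET_k-m_\varphi(x)ES_k
=\frac1{n\phi_n}\sum_{i=1}^nE\big[K_iu_i^k\,(m_\varphi(\chi_i)-m_\varphi(x))\big]
=O(h^b)
\]
for $k=0,1$, and therefore
\begin{equation}\label{bias}
F(E\bv(x))-m_\varphi(x)=\frac{D_0\,ES_2-D_1\,ES_1}{ES_0\,ES_2-(ES_1)^2}=O(h^b).
\end{equation}
Adding the two estimates proves the theorem.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Theorem \ref{t2}]
Now \eqref{mom}, \eqref{lip} and \eqref{bias} hold uniformly on $\cS$. Let
$r=n^{-4}$. By \textbf{H8} with $n^5$ in place of $n$, at most $n^{C_0}$ balls of
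radius $r/2$ cover $\cS$, for some constant $C_0$. Hence there is a set
$\mathcal N\subseteq\cS$ of at most $n^{C_0}$ points such that every $x\in\cS$ has
some $z\in\mathcal N$ with $d(x,z)\le r$.

Compare the values of $K_iu_i^k$ at $x$ and at $z$. If $\chi_i$ lies in both
$B(x,h)$ and $B(z,h)$, they differ by at most $Cr/h$, by \textbf{H3} and
\textbf{H4}. If it lies in exactly one, then its distances to $x$ and $z$ are both
within $r$ of $h$. In that case one value is zero and the other is at most
$C(K(1)+r/h)$ in absolute value. Consequently
\[
\|\bv(x)-\bv(z)\|\le\frac{Cr}{h\phi_n}\,W+CQ(z),
\]
where
\begin{align*}
W&=\frac1n\sum_{i=1}^n(1+|\varphi_i|)\,1\{d(\chi_i,\cS)\le h\},\\
Q(z)&=\frac1{n\phi_n}\sum_{i=1}^nK(1)(1+|\varphi_i|)\,1\{|d(\chi_i,z)-h|\le r\}.
\end{align*}
By \textbf{H7}, $EW\le C$. So $W\le n^2$ except with probability $Cn^{-2}$, and then
$rW/(h\phi_n)\le1/(n\phi_n)\le\tau_n$, because $nh\ge1$. By \textbf{H7} and
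\textbf{H9}, the summands of $Q(z)$ have $p$th moments at most
$C_p/n\le C_p\phi_n^2$. They therefore satisfy \eqref{mom}, by the Cauchy--Schwarz
inequality, and $EQ(z)\le C/(n\phi_n)\le C\tau_n$.

Apply Lemma \ref{lem} to $Q(z)$ and to the coordinates of $\bv(z)$, with
$\kappa=C_0+2$ and $a$ large, and take a union bound over $z\in\mathcal N$. Except
with probability $Cn^{-2}$, we obtain $\|\bv(x)-E\bv(z)\|\le C\tau_n$ for all
$x\in\cS$ at once. Then \eqref{lip} and \eqref{bias} at $z$ give
$|\hat m_\varphi(x)-m_\varphi(z)|\le C(\tau_n+h^b)$. Since $r\le h$, \textbf{H2}
gives $|m_\varphi(z)-m_\varphi(x)|\le Ch^b$, and the theorem follows.
\end{proof}

\section*{Appendix C: Notes on previous studies}

The two examples below justify the qualifications made in Sec.~\ref{sec3}. In both,
the pairs are i.i.d., $\varphi$ is the identity, and $Y_i$ is a fair random sign
independent of $\chi_i$. Thus $m_\varphi=0$, and the conditions of MT on
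smoothness, moments, mixing and joint probabilities hold, with $p_{\max}=1/2$.

By Fubini's theorem, the integrals in their \textbf{A6}(i) and \textbf{A10} are
\[
E[(d_i/h)^lK_i1\{d_i\le\epsilon^*h\}]\ \ (l=2,4),\qquad
E[(d_i/h)^2K_i1\{d_j\le h\}],
\]
and, for type (II), $E[(d_i/h)^2K_iK_j]$. For i.i.d.\ data, these two assumptions
and the small ball condition in their \textbf{A5} therefore hold as soon as
\begin{equation}\label{ring}
\phi_{x,i}(h/2,3h/4)\ge c\,\phi_{x,i}(h).
\end{equation}

\medskip\noindent\textit{The limit in \textbf{A6}(ii)}

\smallskip
The proof of Proposition 1 of MT begins by inserting the weights $K_iK_j$ into
\textbf{A6}(ii). Since $\beta$ changes sign, cancellation at the single radius
$h_n$ need not survive this step.

\begin{example}\label{ex1}
Let $\F=\R$ with the usual distance, $x=0$, $\beta(y,z)=y-z$, and $K(s)=2(1-s)$ on
$[0,1]$. For $k\ge1$ put $t_k=2^{-5^k}$ and $n_k=1/t_{k+1}$. Let
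\[
P(\chi_i=-t_k)=t_k,\qquad P(\chi_i=t_k/2)=2t_k,
\]
with the remaining mass at $1$, and take $h_n=t_k$ for $n_k\le n<n_{k+1}$. Then
\eqref{ring} holds and $\phi_x(h_n)\ge h_n\ge n^{-1/5}$, which gives \textbf{A8}
with $a=7$ and $\Delta=7/2$. The left side of \textbf{A6}(ii) is zero at $r=h_n$.
So \textbf{A1}--\textbf{A10} of MT hold if \textbf{A6}(ii) is required only along
$\{h_n\}$.

Now let $n=n_k$. Observations with positive weight lie at $t_k/2$ or in
$[-t_{k+1},t_{k+1}]$. The number in this interval is asymptotically Poisson with
mean $3$. Hence, with probability tending to $3e^{-3}$, it contains exactly one
observation, say the $i$th, while $t_k/2$ is occupied. The fitted line then passes
through $(\chi_i,Y_i)$ and has slope $O(1/t_k)$. So
$\hat m_\varphi(0)=Y_i+O(t_{k+1}/t_k)$, and the estimator does not converge to $0$
even in probability.
\end{example}

\noindent\textit{Uniformity for kernels with a jump}

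\smallskip
In the proof of Proposition 4 of MT, an observation lying in only one of two
nearby balls contributes a term proportional to the distance between the centers,
divided by $h$. This is correct when $K(1)=0$. Otherwise the term $Q(z)$ above
appears, and \textbf{H1}--\textbf{H8} do not control it.

\begin{example}\label{ex2}
Let $\F=\cS$ consist of all binary sequences $y=(y_0,y_1,\dots)$. Put
$L_k=k+8^{k+2}$, and let $g_k(y,z)\in\{0,1\}$ be the parity of
$\sum_{k<l\le L_k}y_lz_l$. If $k$ is the first positive index with $y_k\ne z_k$, set
\[
d(y,z)=2^{-k}+2^{-L_k}g_k(y,z)\in[2^{-k},\tfrac32\,2^{-k}],
\]
and set $d(y,z)=0$ if there is no such index. To check the triangle inequality,
take three points at positive distances from each other. Two of them, $y$ and $y'$,
first differ at an index $l$ beyond the index $k$ at which both first differ from
the third point $z$. Then $d(y,y')\le2^{-k}$. Moreover, $|d(y,z)-d(y',z)|$ is zero
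if $l>L_k$, and is at most $2^{-L_k}\le d(y,y')$ otherwise.

Let the digits of $\chi_i$ be independent and fair. Take $K=1_{[0,1]}$,
$\beta(y,z)=(-1)^{y_0}d(y,z)$, and $h=2^{-k}$ for $8^k\le n<8^{k+1}$. The space is
compact, $N_r(\cS)$ is of order $1/r$ as $r\to0$, and \textbf{H1} holds with
$\phi(r)=r/(1+r)$. Also $\phi_x(h)\ge h\ge n^{-1/3}$, condition \eqref{ring} holds
uniformly, and the left side of \textbf{A6}(ii) is zero at every radius. Thus
\textbf{H1}--\textbf{H8} of MT hold in full.

The $n$ vectors $(\chi_{i,l})_{k<l\le L_k}$ have length greater than $8n$, so they
are linearly independent modulo $2$ with probability at least $1-2^{-7n}$. In that
case we can choose $x$, independently of the digits $\chi_{i,0}$, such that
\[
x_1=\dots=x_k=0,\qquad g_k(\chi_i,x)=1\{Y_i=-1\}\quad\text{for all }i\le n .
\]
The ball $B(x,h)$ then contains the observations whose digits $1,\dots,k$ are
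$0\cdots00$, those with digits $0\cdots01$ and $Y_i=1$, and no others. The latter
are at distance exactly $h$. Normalize the averages with $\phi_n=h$. By
Chebyshev's inequality, $S_0\to3/2$, $T_0\to1/2$ and $S_2\ge1/2-o(1)$ in
probability, while $S_1,T_1\to0$ because of the independent signs
$(-1)^{\chi_{i,0}}$. By \eqref{ratio}, $\hat m_\varphi(x)\to1/3$ in probability.
Since $m_\varphi=0$, uniform consistency fails.
\end{example}

\end{document}
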